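# Generalisation of Regression Policies via Saturated Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee that symbolic policies learned from finitely many demonstrations solve planning problems with arbitrarily many objects. Chen, Hofmann, Klassen and McIlraith state this guarantee for their BISON system under bounded goal independence, and argue by classifying subproblems up to object renaming. We give a shorter argument that classifies no problems. Some finite dataset yields the same rules as all short demonstrations together, including those of the test problem, so the learned policy always heads for a nearest unachieved goal fact.

The theorem as printed is false, so we prove a corrected statement. In deterministic domains, our hypothesis follows from the original one when its requirements are imposed on every optimal subplan. In nondeterministic domains, no reading of the original hypothesis suffices, and we require safety under all outcomes. We also make explicit two assumptions, on grounding and on demonstrations. Four small counterexamples explain these changes.

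## 1 Introduction

A learned policy is most useful when it solves problems far larger than its training examples. BISON [1] abstracts low-level (LL) demonstrations into high-level (HL) action traces, regresses their goals, and lifts the results into prioritised first-order rules. Its main theorem [1, Theorem 1] claims the following. For every HL domain, labelling function and bound $C$, some finite dataset makes the learned policy solve all problems with *$C$-bounded goal independence* ($\mathrm{GI}_C$).

The argument in [1] defines an equivalence relation on problems, transports policies and trajectories along it, counts inequivalent action sequences, and demonstrates a representative of each class of subproblems. We instead choose one demonstration for each *rule*. The learner then behaves as if it had been trained on the very problem it is solving.

We do not prove the printed statement verbatim, because it has counterexamples. Our contributions are as follows.

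- We give a short proof of a corrected theorem, covering deterministic and nondeterministic domains and every way of breaking ties (Section 4). It uses no result of [1].
- We deduce the original conclusion for deterministic domains when $\mathrm{GI}_C$ is required of every optimal subplan (Corollary 1). This is how the same authors quantify in their earlier work [2].
- We refute the printed statement, and show that in nondeterministic domains it fails however its subpolicies are quantified (Section 5).

## 2 Related Work

**Generalised Planning via Goal Regression.** The closest earlier result is the completeness theorem for MOOSE [2, Theorem 17], which concerns deterministic problems and rules whose heads are macro actions. That paper sets up the same equivalence relation as [1]. Both papers observe that bounded subplans give finitely many rules, and we reuse this observation. Rule lists of bounded size appear earlier in Khardon's work on learning action strategies [3]. Gretton and Thiébaux [4] use first-order regression to describe the states within a given number of steps of a goal. Keeping one witness per rule is an elementary covering argument, similar in spirit to characteristic samples in grammatical inference [5].

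**Executing Regressed Plans.** Acting on the satisfied condition that is closest to the goal goes back to triangle tables [6] and teleo-reactive programs [7]. The planners PRP and PR2 [8, 9] do so under nondeterminism, with additional machinery for avoiding dead ends. Our termination argument is the standard one for such policies. Our nondeterministic counterexample shows that no dataset can replace that machinery in BISON.

## 3 Problem Statement

We recall the setting of [1], dropping its HL superscripts.

**HL Problems.** A domain $\mathcal D$ has finitely many predicates, of arity at most $M$, and finitely many constant-free action schemata, with at most $N$ parameters. A problem consists of a finite set of objects, an initial state $s_0$ and a goal $G$. States and goals are sets of facts.

A ground action $a$ is applicable in $s$ if $\mathit{pre}(a)\subseteq s$. Each of its outcomes $i$ has positive probability and leads to $(s\setminus \mathit{del}_i(a))\cup \mathit{add}_i(a)$. A fact that an outcome both adds and deletes counts as added only. A policy *solves* the problem if it reaches a state containing $G$ with probability 1.

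**Regression and Routes.** If no outcome of $a$ deletes a fact of the set $c$, then

$$\mathit{regr}(c,a)=\{(c\setminus \mathit{add}_i(a))\cup \mathit{pre}(a)\mid i \text{ an outcome of } a\}.$$

Otherwise $\mathit{regr}(c,a)=\emptyset$. Taking the outcome that defines $c'$ shows that

$$c'\in \mathit{regr}(c,a),\ c'\subseteq s\ \Longrightarrow\ a \text{ is applicable in } s \text{ and some successor contains } c. \tag{1}$$

A *route* of length $k\ge1$ to a set of facts $c_0$ is a sequence

$$c_k,\ a_k,\ c_{k-1},\ \dots,\ a_1,\ c_0\qquad\text{with } c_j\in \mathit{regr}(c_{j-1},a_j).$$

Its first action is $a_k$, and it is a route *from* $s$ if $c_k\subseteq s$. A route to a fact $g$ has $c_0=\{g\}$. In deterministic domains, routes are just plans (Appendix A).

**The Learner.** A labelling function $\mathcal L$ maps LL states to HL states. Algorithm 1 of [1] turns each demonstration into an *HL trace* by explaining every change of label with an applicable action.

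Let $H$ be the demonstration's goal. For every route to $H$ whose actions $a_k,\dots,a_1$ form a suffix of the trace, the algorithm emits a rule with state condition $c_k$, goal condition $H$, head $a_k$ and priority $k-1$. It *lifts* the rule by replacing distinct objects with distinct variables. The learned policy is the union of these rules over all demonstrations.

A ground rule is *applicable* in $s$ if its state condition lies in $s$ and its goal condition lies in $G\setminus s$. The policy selects an applicable ground rule of least priority, with ties broken arbitrarily.

**Assumptions.** For a non-goal state $s$, let $d(s)$ be the least length of a route from $s$ to any fact of $G\setminus s$, or $\infty$ if there is none. We call the routes attaining this minimum *shortest* and their first actions *greedy*. We assume the following.

- **(A1) Distinct objects stay distinct.** Rules are grounded injectively, and each schema parameter occurs in the schema's precondition. The second clause is a normal form, obtained by adding a type predicate.
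- **(A2) Demonstrations exist.** At each non-goal state $s$ that is reachable by greedy actions and has $d(s)<\infty$, some shortest route is *demonstrable*. This means that its actions form the HL trace of a demonstration with the same single goal fact.

Neither assumption appears in the statement in [1]. The proof there considers only bijective renamings and takes the availability of demonstrations for granted.

## 4 Generalisation from a Saturated Dataset

We first fix the hypothesis, then construct the dataset, and finally prove the theorem.

### 4.1 Goal Independence

The definition of $\mathrm{GI}_C$ in [1, Appendix B.1] processes an ordering $g_1,\dots,g_n$ of $G$ in stages. Stage $i$ adds subpolicies that achieve $g_i$ from the states collected so far and delete no other goal fact. Every ordering must yield a solution, with each subpolicy acting in at most $C$ states.

This leaves open *which* subpolicies are used. The choice matters, because rule priorities measure only distance. We therefore place the two requirements, boundedness and preservation of goal facts, on greedy actions.

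**Definition 1 (Greedy Goal Independence).** A problem satisfies *greedy $\mathrm{GI}_C$* if, at every non-goal state $s$ reachable from $s_0$ by greedy actions under any outcomes,

- (a) $d(s)\le C$, and
- (b) no outcome of a greedy action deletes a fact of $s\cap G$.

**Example 1 (Pick and Place).** In the running example of [1], a robot carries one item at a time and moves directly between locations. Suppose its hand starts empty, and each item has one initial location and one destination. Greedy actions fetch a misplaced item and deliver it, so greedy $\mathrm{GI}_4$ holds for any number of items. It still holds if every action gains an outcome that has no effect.

### 4.2 Saturated Datasets

**Proposition 1.** *Assume (A1). Given $\mathcal D$, $\mathcal L$ and $C$, there is a finite dataset $\mathbb T$ with the following property. In any problem, at any state $s$ with a demonstrable shortest route of length at most $C$, the learned policy selects an action, and every action it can select is greedy.*

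*Proof.* Let $\mathbb T^*$ consist of all demonstrations, over any objects, with one goal fact and at most $C$ HL actions. Its rules have priority below $C$ and at most $CN+M$ variables, so there are finitely many of them up to variable names. Keep one demonstration for each rule. The resulting finite set $\mathbb T$ is *saturated*: it yields the same policy as $\mathbb T^*$.

Since $\mathbb T^*$ demonstrates a shortest route from $s$, a rule of priority $d(s)-1$ is applicable in $s$.

Conversely, any applicable rule of priority $k-1$ was lifted from a route of length $k$. Every object of that route occurs in $c_k$, by (A1) and the inclusions $\mathit{pre}(a_j)\subseteq c_j$ and $c_{j-1}\subseteq c_j\cup\bigcup_i\mathit{add}_i(a_j)$. The grounding therefore renames the whole route injectively. Injections preserve unions, differences and disjointness, so the result is a route of length $k$ from $s$ to a fact of $G\setminus s$, beginning with the rule's head. Hence $k\ge d(s)$. A rule of least priority thus has $k=d(s)$, and its head is greedy. ∎

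### 4.3 Generalisation Result

**Theorem 1.** *Fix a domain $\mathcal D$, a labelling function $\mathcal L$ and $C\in\mathbb N$, and assume (A1). For some finite dataset, the policy returned by Algorithm 1 of [1] solves every problem over $\mathcal D$ that satisfies (A2) and greedy $\mathrm{GI}_C$, however ties are broken. If $\mathcal D$ is deterministic, it uses at most $C|G|$ actions.*

*Proof.* Take $\mathbb T$ from Proposition 1. By induction along an execution, using (A2) and (a), the policy takes a greedy action at every non-goal state it visits. By (b), it never loses a goal fact.

Suppose the action taken in $s$ begins a shortest route to $g$. By (1), it has a successor $s'$ that either contains $g$ or, by the rest of the route, has $d(s')<d(s)$. Call this outcome *favourable*. By (a), a run of favourable outcomes gains a goal fact within $C$ steps, and so reaches $G$ within $C|G|$ steps.

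In a deterministic domain every outcome is favourable. In general, let $p>0$ be the least outcome probability in the finite problem. Whatever the history, the next $C|G|$ steps reach $G$ with probability at least $p^{C|G|}$. The probability of not finishing within $m$ such blocks is at most $(1-p^{C|G|})^m$, which tends to 0. ∎

For deterministic domains, the hypothesis can be stated with the stages of [1]. Appendix A gives the translation.

**Corollary 1.** *Let $\mathcal D$ be deterministic. Theorem 1 remains true if greedy $\mathrm{GI}_C$ is replaced by $\mathrm{GI}_C$ for every choice of optimal subplans. Explicitly, for every ordering of $G$ and whichever optimal plans were used in the earlier stages, $g_i$ is achievable, and every optimal plan for it has length at most $C$ and deletes no other goal fact.*

## 5 Counterexamples

We now ask whether the changes to the statement can be avoided. Each example defeats every dataset. In the first three, $\mathcal L$ may be taken to be the identity.

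**(Q1) Is it enough that suitable subpolicies exist?** No, even in deterministic domains. Take nullary facts $g,h_1,h_2$. For $i=1,2$, let $a_i$ have no precondition, add $g$ and delete $h_i$. Let $P_i$ have initial state $\{h_1,h_2\}$ and goal $\{g,h_i\}$. In either goal ordering, $a_{3-i}$ achieves $g$ and preserves $h_i$. So $P_i$ satisfies $\mathrm{GI}_1$ if the stages may choose their subpolicies.

The two problems have the same initial state and the same unachieved goal fact, so the same ground rules apply initially. A rule policy therefore either stalls or can select the same $a_i$ in both. In $P_i$, this loses $h_i$ for ever.

**(Q2) Does some reading of the original hypothesis cover nondeterministic domains?** No. Take nullary facts $t,g,u_{ij},q_{ij}$ for $i,j\in\{1,2\}$, and the following actions.

| Action | Precondition | Adds | Deletes |
|---|---|---|---|
| $a_i$, outcome $j\in\{1,2\}$ | $t$ | $u_{ij}$ | $t$ and the other three $u$-facts |
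| $b_{ij}$ | $u_{ij},\ q_{ij}$ | $g$ | $u_{ij}$ |

Let $s$ consist of $t$ and all four $q$-facts. Consider the five problems with goal $\{g\}$ and initial state $s$ or $s\setminus\{q_{ij}\}$. Each is solvable: choose an $a$-action whose two $q$-facts both hold, and then the matching $b$-action. Each has one goal fact and at most nine reachable states. Hence all five satisfy $\mathrm{GI}_9$, however the subpolicies are quantified.

Suppose a learned policy solves the problem starting at $s$. The rule it selects there has some head $a_i$ and a goal condition $H\subseteq\{g\}$. In any HL trace, from any state, at most one action follows $a_i$. The rule's state condition lies in the union of $H$ and the preconditions of this suffix, so it contains at most one $q$-fact.

Choose $j$ such that it omits $q_{ij}$. The rule is still applicable in $s\setminus\{q_{ij}\}$. It still has least priority, since removing $q_{ij}$ makes no new rule applicable. The policy can therefore select $a_i$ there, and outcome $j$ is a dead end.

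This locates a gap in the proof in [1]. That proof takes each executed rule to lower the priority of the next, which regression guarantees for only one outcome.

**(Q3) Can groundings be arbitrary assignments?** No. For $i=1,2$, let $a_i(x)$ require and delete $t$ and $p_i(x)$, and add $u_i$. Let $b_i(y)$ require $u_i$ and $p_i(y)$, and add $g$. Take two objects $o,o'$ and goal $\{g\}$, and let $s$ consist of $t$ and all four $p$-facts. The problems starting at $s$ and at $s\setminus\{p_i(o')\}$ are solvable in two steps and satisfy greedy $\mathrm{GI}_2$.

A policy that solves the first problem selects a rule with some head $a_i(x)$. Sending all its variables to $o$ makes it applicable in $s\setminus\{p_i(o')\}$, still with least priority. There, $a_i(o)$ leads to a dead end.

**(Q4) Can the labelling function be arbitrary?** No. If $\mathcal L$ is constant, then every HL trace is empty and no rule is learned. The policy fails even on problems that need a single action, so some assumption like (A2) is required.

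## 6 Discussion, Limitations, and Conclusion

The generalisation guarantee for BISON rests on two facts. A finite dataset yields all rules obtainable from short demonstrations, and the least applicable priority then measures the distance to the nearest unachieved goal fact. The proof needs no equivalence classes of problems, transported policies or enumeration of action sequences. Renaming enters only when a single route is grounded.

**Limitations.** Theorem 1 has different hypotheses from the printed statement. Section 5 shows that changes are unavoidable, but not that ours are the weakest possible. As in [1], the result concerns the HL policy alone and asserts only that a suitable dataset exists. That dataset may be large. Our counterexamples do not bear on the experimental results of [1].

## Appendix A: Goal Independence in Deterministic Domains

*Proof of Corollary 1.* We show that the stated hypothesis implies greedy $\mathrm{GI}_C$.

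By (1), the actions of a route form a plan. Conversely, suppose $a$ leads from $s$ to a state containing $c$. Then $a$ deletes no fact of $c$, and $(c\setminus\mathit{add}(a))\cup\mathit{pre}(a)\subseteq s$. Working backwards, every nonempty plan gives a route. So $d$ is ordinary plan distance.

Call $s$ a *checkpoint* if the stages can reach it, using optimal plans, after processing exactly the facts of $s\cap G$. The state $s_0$ is a checkpoint: list its true goal facts first, with empty plans.

Let $s$ be a non-goal checkpoint and put $k=d(s)$. Any unachieved fact may be listed next, so $k\le C$. No fact of $G\setminus s$ can become true in fewer than $k$ steps. Thus every plan of length $k$ to such a fact is optimal for it, and is a legal next stage. Such a plan loses no goal fact and gains none before its last step.

After $j<k$ steps of such a plan, the unachieved facts are therefore unchanged, and their distance is exactly $k-j$. Any greedy action extends these $j$ steps to a prefix of another such plan. By induction, every greedy execution from $s$ completes a legal stage in $k$ steps, and satisfies (a) and (b) on the way.

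Listing any other newly true goal facts next, with empty plans, shows that this stage ends at a checkpoint. Every greedy execution from $s_0$ thus passes from checkpoint to checkpoint, so (a) and (b) hold throughout. ∎
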